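\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On the number of atoms of optimal relaxed mean-field controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many actions an optimal relaxed control may have to mix, for a
$d$-dimensional mean-field stochastic differential equation with controlled drift
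and controlled, possibly degenerate, diffusion. The formulation is weak, the action
set is compact, and the data are bounded and satisfy the continuity and Lipschitz
assumptions of Bahlali, Mezerdi and Mezerdi, who proved that $d^2+d+2$ atoms suffice.
We show that the best possible number is $d(d-1)/2+2$. The lower bound comes from a
system whose coefficients depend on the action only, with a cost that tracks the
expectation of one bounded continuous function. A variant with smooth data still
needs a number of atoms asymptotic to $d^2/2$. For the upper bound, we reduce the
number of atoms of an arbitrary relaxed control without changing its occupation measure.
\end{abstract}

\section{Introduction}

Consider the controlled mean-field stochastic differential equation (MFSDE) in $\R^d$
\begin{equation}\label{sde}
\left\{\begin{array}{l}
dX_t=b(t,X_t,E\Psi(X_t),u_t)\,dt+\sigma(t,X_t,E\Phi(X_t),u_t)\,dW_t,\\
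X_0=x_0.
\end{array}\right.
\end{equation}
Without convexity, an optimal control has to be sought among relaxed controls, which
use a probability measure on the actions at each instant and average the generator
against it. Existence and approximation of such controls are well understood: see
\cite{EKNJ} for classical diffusions, \cite{BMM,Lac,DPT} for mean-field systems, and
\cite{Kot} for a recent strong formulation.

Bahlali, Mezerdi and Mezerdi \cite[Theorem 2.14 and Proposition 2.19]{BMM} showed that
the optimum is reached by a \emph{sliding} control, a mixture of $d^2+d+2$ Dirac masses.
As in the deterministic theory \cite{Gam}, the number comes from Carath\'eodory's
theorem. If one uses the symmetry of $\sigma\sigma^*$ and selects the cheapest mixture
with given drift and covariance, the same argument yields $(d+1)(d+2)/2$. In the other
direction, the only lower bound known to us is the number $d+1$ given by deterministic
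systems. It is not evident that the diffusion coefficient should add anything to it. The
cost sees only the one-time laws of the state, and these do not in general determine the
quadratic variation, even when they are those of a Brownian motion \cite{Alb}.

The aim of this work is to close the gap. Under the assumptions of \cite{BMM}, recalled
below, the exact number is
\[
\frac{d(d-1)}{2}+2 .
\]
It equals the deterministic number for $d=1,2$ and exceeds it for $d\ge3$. It is the
largest of the numbers
\begin{equation}\label{pdr}
p(d,r)=1+(d-r)+\frac{r(r+1)}2\quad(0\le r\le d-1),\qquad p(d,d)=1,
\end{equation}
and we show that $p(d,r)$ is the sharp count when the covariance, conditioned on the
current state, has rank $r$. Thus the worst case occurs when exactly one direction is
free of noise. In our example (Theorem \ref{lower}), a single coordinate records the
quadratic variations of all the others, one direction at each of infinitely many scales.
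A single moment constraint then prescribes the whole covariance matrix of these other
coordinates.

The matching upper bound (Theorem \ref{upper}) preserves the one-time laws, but not the
law of the path. It goes in the direction opposite to the mimicking theorems
\cite{Gy,ABG,Lac}, which remove memory by averaging the control: here memory is added in
order to undo the averaging. The idea of eliminating randomization goes back to
\cite{DWW}. The proofs also borrow the computation of quadratic variation by level
crossings \cite{Kar}, the parabolic Aleksandrov--Bakelman--Pucci argument of Krylov and
Tso \cite{Tso}, used with sliding paraboloids as in \cite{Sav} to get a Hessian bound of
the type of \cite{Lin}, and the superposition principle \cite{Tre}.

\section{Optimal sliding controls of minimal order}

\subsection{Relaxed and sliding controls for mean-field equations}

Let $\A$ be a compact metric space and $T>0$. We work under the assumptions of \cite{BMM}.

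\medskip\noindent
$\mathbf{(H_1)}$ The maps $b$ and $\sigma$, from $[0,T]\times\R^d\times\R^d\times\A$ to
$\R^d$ and $\R^{d\times d}$, are bounded, continuous, and Lipschitz in their two middle
variables uniformly in the others. The maps $\Psi,\Phi:\R^d\to\R^d$ are bounded and Lipschitz.

\medskip\noindent
$\mathbf{(H_2)}$ The maps $h:[0,T]\times\R^d\times\R^d\times\A\to\R$,
$g:\R^d\times\R^d\to\R$ and $\varphi,\lambda:\R^d\to\R^d$ are bounded and continuous,
and $h$ is Lipschitz in its two middle variables uniformly in the others.

\medskip
We write $c=\sigma\sigma^*$ and $A:B=\tr(AB^*)$. Matrices carry the operator norm,
$\|\cdot\|$ is the total variation of a measure, and $|F|$ is the Lebesgue measure of a set $F$.

\begin{definition}
A \emph{relaxed control} is a pair $(X,\mu)$ on some filtered probability space, where $X$
is continuous and adapted, $X_0=x_0$, $(\mu_t)$ is a progressively measurable process of
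probability measures on $\A$, and for all $f\in C_c^\infty(\R^d)$
\begin{equation}\label{mp}
f(X_t)-\int_0^t\!\!\int_\A\Big(b(s,X_s,E\Psi(X_s),a)\cdot\nabla f(X_s)
+\tfrac12c(s,X_s,E\Phi(X_s),a):D^2f(X_s)\Big)\mu_s(da)\,ds
\end{equation}
is a martingale. It is a \emph{sliding control of order $p$} if $\mu_t$ is carried by at
most $p$ points, $dt\otimes dP$-a.e. Its cost is
\[
J(\mu)=E\Big[\int_0^T\!\!\int_\A h(t,X_t,E\varphi(X_t),a)\,\mu_t(da)\,dt+g(X_T,E\lambda(X_T))\Big].
\]
Its \emph{occupation measure} is $m(dt,dx,da)=dt\,E[\delta_{X_t}(dx)\mu_t(da)]$.
\end{definition}

Controls of order one are the strict controls of \eqref{sde}, on a possibly enlarged space.
We view $dt\,\mu_t(da)$ as a random element of the weakly compact space $\mathbb V$ of
measures on $[0,T]\times\A$ with first marginal $dt$. The following known results will be used.

\begin{enumerate}
\item[(F1)] Under $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$ an optimal relaxed control exists
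\cite[Theorem 2.14]{BMM}.
\item[(F2)] If $b,\sigma$ are bounded, continuous and free of mean-field terms, the laws of
the relaxed controls form a compact set of probability measures on
$C([0,T],\R^d)\times\mathbb V$ \cite{EKNJ}.
\item[(F3)] Suppose that a weakly continuous curve $(q_t)$ of probability measures on $\R^N$,
indexed by a compact interval, solves a Fokker--Planck equation whose Borel drift and
covariance are $q_t\,dt$-integrable. Then it is the curve of marginals of a continuous
solution of the corresponding martingale problem \cite[Theorem 2.5]{Tre}.
\item[(F4)] Let $\rho\ge0$ be a finite measure on $(0,T)\times\R^d$ and $A$ a bounded Borel
field of nonnegative symmetric matrices. If
$\int(\partial_t\phi+A:D^2\phi)\,d\rho\le C(\sup|\phi|+\sup|\nabla\phi|)$ for all
$\phi\in C_c^\infty$, then $(\det A)^{1/(d+1)}\rho$ is absolutely continuous
\cite[Theorem 6.3.1]{BKRS}.
\end{enumerate}

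\subsection{A problem in which many atoms are needed}

\textbf{Example.} Let $\sigma=0$, $x_0=0$, and let $b(a)$, $a\in\{1,\dots,d+1\}$, be the
vertices of a simplex in $\R^d$ with barycentre $0$. Take $h=|x|^2/(1+|x|^2)$ and $g=0$.
An optimal control keeps $X$ at $0$, so it is uniform on the $p(d,0)=d+1$ actions. This is
the classical example, and we now look for its analogue with noise.

\subsubsection{The controlled system}

Fix $1\le r\le d-1$ and $p=p(d,r)$. Write $x=(y,z)\in\R^r\times\R^{d-r}$, and let
$\mathbf 1=(1,\dots,1)$ and $\mathbf e=(1,0,\dots,0)$ in $\R^{d-r}$. If $\mathbb S_r$
denotes the symmetric $r\times r$ matrices, then $\R^{d-r}\times\mathbb S_r$ has dimension
$p-1$. Choose in it affinely independent points $(\beta_i,\gamma_i)$, $1\le i\le p$, with
barycentre $(\mathbf 1,I)$ and $\gamma_i\ge I/2$. Put $x_0=0$ and
\begin{equation}\label{sys}
\A=\{1,\dots,p\}\times\{H\in\R^r:|H|\le1\},\quad
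b(i,H)=\begin{pmatrix}0\\ \beta_i\end{pmatrix},\quad
\sigma(i,H)=\begin{pmatrix}\gamma_i^{1/2}&0\\ \mathbf eH^*\gamma_i^{1/2}&0\end{pmatrix}.
\end{equation}
For a relaxed control with state $X=(Y,Z)$, let $\alpha_i(t)$ be the mass that $\mu_t$ gives
to the $i$-th component of $\A$, and let
$(\bar\beta_t,\bar\gamma_t)=\sum_i\alpha_i(t)(\beta_i,\gamma_i)$. Then $Y$ is a martingale
with bracket $\int\bar\gamma_t\,dt$, and $Z-\int\bar\beta_t\,dt$ is a martingale.

\begin{theorem}\label{lower}
Let $1\le r\le d-1$ and consider the system \eqref{sys} with $g=0$.

1) There are a bounded continuous $\varphi$ and a function $h\in C_b^\infty$, independent of
the action, such that every optimal relaxed control satisfies
\begin{equation}\label{unif}
\alpha_1(t)=\dots=\alpha_p(t)=1/p
\end{equation}
$dt\otimes dP$-a.e.

2) If $r\le d-2$ and $0<\eps<T$, both $\varphi$ and $h$ can be taken in $C_b^\infty$, with
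\eqref{unif} holding a.e.\ on $F\times\Omega$ for a fixed compact set $F\subset[0,T]$ such
that $|F|\ge T-\eps$.

In both cases no sliding control of order less than $p(d,r)$ is optimal.
\end{theorem}

Before the proof we describe the control that will be optimal, and establish two lemmas.

\subsubsection{Recording a covariance matrix in one coordinate}

Let $(\xi_j)_{j\ge1}$ be a periodic sequence of unit vectors in $\R^r$ such that the matrices
$\xi_j\xi_j^*$ span $\mathbb S_r$. Let $0<\delta_j\le2^{-j-1}$ be numbers to be chosen later,
and let $B$ be a Brownian motion in $\R^r$. Denote by $\Gamma_t^j$ the last point of
$\delta_j\mathbb Z$ visited by $\xi_j\cdot B$ up to time $t$, and by $N_t^j$ the number of
jumps of $\Gamma^j$ up to time $t$. It\^o's formula between consecutive jumps gives
\begin{equation}\label{cross}
2\int_0^t(\xi_j\cdot B_s-\Gamma_s^j)\,\xi_j\cdot dB_s=(\xi_j\cdot B_t-\Gamma_t^j)^2+\delta_j^2N_t^j-t .
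\end{equation}
For $1\le n\le\infty$ define
\[
H_t^n=-2\sum_{j\le n}(\xi_j\cdot B_t-\Gamma_t^j)\,\xi_j,\qquad
X_t^n=\Big(B_t,\ t\mathbf 1+\mathbf e\int_0^tH_s^n\cdot dB_s\Big).
\]
We have $|H^n|\le1$, and $c(i,H)$ is linear in $\gamma_i$. Hence $X^n$ and
$\mu_t^n=p^{-1}\sum_i\delta_{(i,H_t^n)}$ form a relaxed control. Moreover
\begin{equation}\label{tail}
|H_t^\infty-H_t^n|\le2\sum_{j>n}\delta_j,\qquad E|X_t^\infty-X_t^n|\le2\sqrt T\sum_{j>n}\delta_j .
\end{equation}

For finite $n$ consider the polynomial maps
\begin{equation}\label{poly}
q(t,y)=t\mathbf 1+\mathbf e\sum_{j\le n}\big(t-(\xi_j\cdot y-\delta_jk_j)^2-\delta_j^2l_j\big),
\qquad k_j\in\mathbb Z,\quad l_j\in\{0,1,2,\dots\}.
\end{equation}
All the subtracted terms are nonnegative, so a bounded set meets only finitely many of their
graphs. The union $K_n\subset[0,T]\times\R^d$ of the graphs is therefore closed. Let $K_n(t)$
be its section at time $t$. By \eqref{cross}, $X_t^n\in K_n(t)$ for all $t$. Also,
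\begin{equation}\label{move}
\text{for each $t$,}\quad P\big(X_s^n\in K_n(t)\big)=0\quad\text{for all but countably many } s\in(0,T].
\end{equation}
Indeed, an equality $q(s,B_s)=q'(t,B_s)$ between two maps of the family implies
$(n+1)(s-t)+\zeta\cdot B_s+\zeta_0=0$, where $(\zeta,\zeta_0)$ depends only on $q,q'$. This is
a null event if $\zeta\ne0$, and it determines $s$ if $\zeta=0$.

For an arbitrary relaxed control and any $q$ in \eqref{poly}, the semimartingale
$Z_t-q(t,Y_t)$ has drift
\[
\ell_n(t)=\bar\beta_t-\mathbf 1+\mathbf e\sum_{j\le n}(\xi_j\cdot\bar\gamma_t\xi_j-1).
\]
For a Borel set $F\subset[0,T]$ put
$R_n(F)=E\sup_{t\le T}\big|\int_0^t1_F(s)\ell_n(s)\,ds\big|$.

\begin{lemma}\label{sheets}
Fix $\delta_1,\dots,\delta_n$, and let $F\subset[0,T]$ be a finite union of nondegenerate closed
intervals. There are a finite subset $S$ of the interior of $F$ and $\eta\in(0,1)$ such that every
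relaxed control with
\begin{equation}\label{near}
P\big(\dist(X_t,K_n(t))>\eta\big)\le\eta\quad\text{for all }t\in S
\end{equation}
satisfies $R_n(F)\le1/n$.
\end{lemma}

\begin{proof}
Suppose first that a.s.\ $X_t\in K_n(t)$ for all $t\in F$. Two distinct maps \eqref{poly} differ
by $(\zeta\cdot y+\zeta_0)\mathbf e$ with $(\zeta,\zeta_0)\neq0$. Since $\bar\gamma\ge I/2$, the
occupation times formula shows that $\zeta\cdot Y_t+\zeta_0\ne0$ for a.e.\ $t$. So a.s., for
a.e.\ $t\in F$, the point $(t,X_t)$ lies on the graph of exactly one $q$. By local finiteness,
$Z-q(\cdot,Y)$ then vanishes in a neighbourhood of $t$. On an interval where a continuous
semimartingale is constant, so are its bracket, its martingale part, and hence its finite
variation part. Thus $\ell_n=0$ a.e.\ on $F$, and $R_n(F)=0$.

If the lemma were false, there would be controls with $R_n(F)>1/n$ satisfying \eqref{near} for
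sets $S$ increasing to a dense subset of $F$ and for $\eta\downarrow0$. By (F2) a subsequence
converges in law to a relaxed control. As $K_n$ is closed, the limit satisfies $X_t\in K_n(t)$
for all $t\in F$ a.s. But $R_n(F)$ is the expectation of a bounded continuous function on
$\mathbb V$, so the limit has $R_n(F)\ge1/n$. This is a contradiction.
\end{proof}

\begin{lemma}\label{rigid}
If a relaxed control satisfies $R_n(F)\to0$ as $n\to\infty$, then \eqref{unif} holds a.e.\ on
$F\times\Omega$.
\end{lemma}

\begin{proof}
We have $\ell_n-\ell_{n-1}=(\xi_n\cdot\bar\gamma\xi_n-1)\mathbf e$, and each vector $\xi_j$ recurs
infinitely often. Hence $\xi_j\cdot\bar\gamma\xi_j=1$ a.e.\ on $F\times\Omega$ for all $j$, that is,
$\bar\gamma=I$. Then $\ell_n=\bar\beta-\mathbf 1$ there, so $\bar\beta=\mathbf 1$. Barycentric
coordinates are unique, and \eqref{unif} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
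We construct a real function $\varphi$ and complete it by zeros to an $\R^d$-valued one. The
construction has stages $n=1,2,\dots$. At stage $n$ we fix $\delta_n$, and then obtain finitely many
strict inequalities involving expectations of Lipschitz functions of $X^n$. By \eqref{tail} they
remain true for $X^\infty$ if $\sum_{j>n}\delta_j$ is small enough. We impose this on all later stages.

1) At stage $n$ let $S_n,\eta_n$ be given by Lemma \ref{sheets} with $F=[0,T]$. We treat the points
of $S_n$ one by one, and number the points of all stages consecutively as $t_1,t_2,\dots$. If $t_j$
is treated at stage $n$, put $\theta_j=\eta_n/5$. Let $w_1=1$ and $w_{j+1}=\theta_jw_j/2$, so that
$\sum_{i>j}w_i\le\theta_jw_j$.

Assume that $\varphi_i\in C_c^\infty(\R^d,[0,1])$ has been chosen for $i<j$. By \eqref{mp}, the
function $t\mapsto\sum_{i<j}w_iE\varphi_i(X_t)$ has a Lipschitz constant $L_j$ that does not depend
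on the control. By \eqref{move} we can pick $s_j\in(t_j,T)$ with
\[
L_j(s_j-t_j)\le\theta_jw_j,\qquad P\big(X^n_{s_j}\in K_n(t_j)\big)=0 .
\]
Write $\Delta_j(X,f)=Ef(X_{t_j})-Ef(X_{s_j})$. Take $\varphi_j\in C_c^\infty(\R^d,[0,1])$ equal to
$1$ on a large compact part of $K_n(t_j)$ and supported in a thin neighbourhood of that part. Since
$X_{t_j}^n\in K_n(t_j)$, we can arrange that its support is within distance $\eta_n$ of $K_n(t_j)$
and that $\Delta_j(X^n,\varphi_j)>1-\theta_j$. These are the inequalities passed on to $X^\infty$.

Set $\varphi=\sum_jw_j\varphi_j$ and $M(t)=E\varphi(X_t^\infty)$. Both are bounded and continuous.
Every closed subset of a Euclidean space is the zero set of a nonnegative $C_b^\infty$ function.
Let $h(t,x,\zeta)$ be such a function for the set $\{\zeta_1=M(t)\}$. Then $X^\infty$ has cost zero,
and so every optimal control satisfies $E\varphi(X_t)=M(t)$ for all $t$.

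For any control, estimating the terms $i<j$ and $i>j$ separately gives
\[
|\Delta_j(X,\varphi)-w_j\Delta_j(X,\varphi_j)|\le2\theta_jw_j .
\]
Apply this to $X^\infty$ and to an optimal $X$, for which
$\Delta_j(X,\varphi)=\Delta_j(X^\infty,\varphi)$. We obtain
\[
E\varphi_j(X_{t_j})\ge\Delta_j(X,\varphi_j)\ge\Delta_j(X^\infty,\varphi_j)-4\theta_j>1-\eta_n .
\]
So \eqref{near} holds at every stage, $R_n([0,T])\le1/n$ for all $n$, and Lemma \ref{rigid} applies.

2) Now $d-r\ge2$, so the last coordinate $x^d$ equals $t$ on $K_n(t)$ and along $X^\infty$. Put
$F_1=[0,T]$. At stage $n$ let $S_n,\eta_n$ be given by Lemma \ref{sheets} with $F=F_n$. Around the
points $t_j\in S_n$ choose open intervals $I_j$ of total length at most $2^{-n}\eps$, with disjoint
closures contained in the interior of $F_n$. Remove them from $F_n$ to get $F_{n+1}$. Choose
$\varphi_j\in C_c^\infty(\R^d,[0,1])$, supported in $\{x^d\in I_j\}$ and within distance $\eta_n$ of
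$K_n(t_j)$, with $E\varphi_j(X_{t_j}^n)>1-\eta_n$. Again these inequalities are passed on to $X^\infty$.

Take $w_j>0$ so small that $\varphi=\sum w_j\varphi_j\in C_b^\infty$, and put
$M(t)=E\varphi(X_t^\infty)$. Let $0\le h\in C_b^\infty$ have zero set $\{x^d=t,\ \zeta_1=M(t)\}$. An
optimal control has cost zero, so $X_t^d=t$ and $E\varphi(X_t)=M(t)$ for all $t$. The intervals of all
stages are disjoint, hence $\varphi=w_j\varphi_j$ on $\{x^d=t_j\}$. Therefore
$E\varphi_j(X_{t_j})=E\varphi_j(X^\infty_{t_j})>1-\eta_n$, and $R_n(F_n)\le1/n$. The set
$F=\bigcap F_n$ satisfies $|F_n\setminus F|\le2^{1-n}\eps$, and $|\ell_n|\le Cn$. Thus $R_n(F)\to0$,
and Lemma \ref{rigid} applies.
\end{proof}

\begin{remark}\label{rank}
One can also arrange that the covariance of $X^\infty$, conditioned on $X_t^\infty$, has rank exactly
$r$. For a.e.\ $(t,\omega)$, $H_t^n$ is the $y$-gradient of the first component of the only map
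\eqref{poly} whose graph contains $(t,X_t^n)$. Hence there is a bounded Lipschitz $u_n$ with
$E\int_0^T|H_t^n-u_n(t,X_t^n)|\,dt<1/n$. By \eqref{tail} this inequality can be passed on to
$(H^\infty,X^\infty)$ along with the others. Then $H_t^\infty$ is a Borel function of
$(t,X_t^\infty)$. So is the matrix $\int c\,d\mu_t^\infty$, which has rank $r$.
\end{remark}

\subsection{Existence of optimal sliding controls of minimal order}

We return to general coefficients, and the notation of the example is released. From now on
$z=(t,x)$ denotes a point of $Q=(0,T)\times\R^d$. Fix a relaxed control $(X,\mu)$ with occupation
measure $m$. Inserting $E\Psi(X_t)$ and $E\Phi(X_t)$ in the coefficients, we get bounded continuous
functions $b(z,a)$ and $c(z,a)$. Put
\[
\cL\phi(z,a)=\partial_t\phi(z)+b(z,a)\cdot\nabla\phi(z)+\tfrac12c(z,a):D^2\phi(z).
\]
A finite positive measure $n$ on $Q\times\A$ is disintegrated as $\rho(dz)\pi_z(da)$, and a bar
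denotes the average with respect to $\pi_z$. Let $R(z)=\ran\bar c(z)$ and $r(z)=\dim R(z)$, where
the average is that of $n=m$.

\begin{theorem}\label{upper}
Assume $\mathbf{(H_1)}$. There is a relaxed control $(X',\mu')$, possibly on another probability
space, with occupation measure $m$ and such that $\mu_t'$ is carried by at most $p(d,r(t,X_t'))$
points, $dt\otimes dP$-a.e. In particular $X_t'$ and $X_t$ have the same law for every $t$, and
$J(\mu')=J(\mu)$ under $\mathbf{(H_2)}$.
\end{theorem}

We shall split $m$ repeatedly into parts that use fewer and fewer actions, and let the process
travel between the parts. A finite signed measure $n$ on $Q\times\A$ is said to have a \emph{finite
source} if there is a finite signed measure $s$ on $Q$ with
\[
\int\cL\phi\,dn=-\int\phi\,ds\qquad\text{for all }\phi\in C_c^\infty(Q).
\]
By the Riesz theorem this means that $|\int\cL\phi\,dn|\le K\sup|\phi|$ for some $K$. The source of
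$m$ is zero. The proof needs three lemmas. The first will be applied near points where $\bar c$ is
invertible. Let $B_\theta$ be the ball of radius $\theta$ in $\R^d$, $D=(0,1)\times B_1$ and
$D'=(-1,2)\times B_2$.

\begin{lemma}\label{abp}
There is $\eps_0\in(0,|D|/10)$, depending only on $d$, with the following property. Let
$L=\partial_t+b\cdot\nabla+\frac12c:D^2$ have bounded Borel coefficients on $D'$, with $c$ symmetric
and nonnegative. Let $\rho\ge0$ and $s$ be finite measures on $D'$ such that
$\int L\psi\,d\rho=-\int\psi\,ds$ for $\psi\in C_c^\infty(D')$, and let $\phi\in C^\infty(\R^{1+d})$.
Suppose that the five numbers
\[
\|\rho-\mathrm{Leb}\|,\qquad\|s\|,\qquad\int(|b|+|c-I|)\,d\rho,\qquad\int|L\phi|\,d\rho,\qquad\sup|\phi|,
\]
computed on $D'$, are at most $\eps_0$. Then $|D^2\phi|\le d+1$ on a subset of $D$ of Lebesgue measure
at least $\frac34|D|$.
\end{lemma}

\begin{proof}
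Below, $C$ depends only on $d$.

\emph{Step 1: a small supersolution.} Let $\eta_\delta$ be a mollifier. Replace $\rho$, $b\rho$,
$c\rho$, $s$ by $\rho*\eta_\delta+\delta$, $(b\rho)*\eta_\delta$, $(c\rho)*\eta_\delta+\delta I$,
$s*\eta_\delta$, and keep $\phi$. The derivatives of $\phi$ are uniformly continuous on $D'$, so for
small $\delta$ the first four numbers, now computed on $D$, are at most $2\eps_0$. On $\ov D$ the new
data are smooth, $\rho>0$, $c>0$, and
\[
\partial_t\rho+\dv(b\rho)-\tfrac12D^2:(c\rho)=s .
\]
Put $\omega=|b|+|c-I|$. Choose smooth functions $f\ge|L\phi|+(d+2)\omega$ and $\kappa\ge|s|/\rho$ on
$\ov D$ with $\int_D(f+\kappa)\rho\le C\eps_0$. Let $U$ be the classical solution of
\[
LU-\kappa U=-f-\kappa\ \text{ in }D,\qquad U=0\ \text{ for }t=1\text{ and for }|x|=1 .
\]
It is nonnegative, continuous on $\ov D$, and smooth up to the boundary for $t<1$. With $\mathbf n$
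the outer normal, $\mathbf n\cdot c\nabla U\le0$ on the lateral boundary. Integration by parts gives
\[
\frac d{dt}\int_{B_1}U\rho=\int_{B_1}(\rho LU+Us)-\frac12\int_{\partial B_1}\rho\,\mathbf n\cdot c\nabla U
\ge-\int_{B_1}(f+\kappa)\rho ,
\]
because $\kappa\rho+s\ge0$. Hence $\int_DU\rho\le C\eps_0$. Each of the two functions
$V=U\pm\phi+\eps_0$ therefore satisfies $V\ge U\ge0$ and
\begin{equation}\label{super}
\int_D\min(V,1)\,dz\le C\eps_0,\qquad LV\le-(d+2)\omega\ \text{ on }\{V\le1\}.
\end{equation}

\emph{Step 2: the contact set.} Put $A=I+D^2V$, $\tau=1+2\partial_tV$ and
\[
E=\{z\in D:\ V\le1,\ |\nabla V|\le1,\ A\ge0,\ \tau\ge0\}.
\]
On $E$, by \eqref{super},
\[
0\le\tau+c:A=2LV+1+\tr c-2b\cdot\nabla V\le d+1-(d+2)\omega .
\]
So $\omega<1$ there. Since $\tau+c:A\ge(1-\omega)(\tau+\tr A)$, it follows that
\begin{equation}\label{trace}
\tau+\tr A\le d+1\quad\text{on }E .
\end{equation}
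The map $\Xi(t,x)=(t+2V+|\nabla V|^2,\ x+\nabla V)$ has Jacobian $\tau\det A$. By \eqref{trace} and
the inequality of arithmetic and geometric means, this lies in $[0,1]$ on $E$. Thus $|E|\ge|\Xi(E)|$.

\emph{Step 3: the image is large.} Fix $\theta\in(0,1/2)$ such that
$D_\theta=(2\theta^2,1)\times B_{1-2\theta}$ has measure at least $\frac78|D|$. For
$(t_0,y)\in D_\theta$ consider
\[
\Theta(t,x)=V(t,x)+\tfrac12|x-y|^2+\tfrac12(t-t_0).
\]
If $\eps_0$ is small, \eqref{super} provides a point of
$(t_0-2\theta^2,t_0-\theta^2)\times(y+B_{\theta/2})$ where $V<\theta^2/4$, and hence $\Theta<0$. On the
other hand $\Theta>0$ for $t>t_0$. Let $t_1\le t_0$ be the last time at which
$\min_{\ov B_1}\Theta(t,\cdot)\le0$, and let $x_1$ be a minimizer. At $(t_1,x_1)$ we have $\Theta=0$, so
$V+\frac12|x_1-y|^2<\theta^2$ and the point lies in $D$. Consequently $\nabla\Theta=0$, $D^2\Theta\ge0$
and $\partial_t\Theta\ge0$ there. This says that $(t_1,x_1)\in E$ and $\Xi(t_1,x_1)=(t_0,y)$.

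Thus $|E|\ge\frac78|D|$ for both signs. The two sets $E$ have an intersection of measure at least
$\frac34|D|$. On it, $2D^2\phi$ is the difference of two matrices lying between $0$ and $(d+1)I$.
\end{proof}

\begin{lemma}\label{split}
Let $n=\rho(dz)\pi_z(da)$ be a positive measure with finite source. Let $\chi$ be a Borel function on
$Q\times\A$ with $|\chi|\le1$ such that, $\rho$-a.e.,
\begin{equation}\label{orth}
\ov\chi=0,\qquad\ov{\chi b}\in\ran\bar c,\qquad\text{and}\quad\ov{\chi c}=0\ \text{ where }\det\bar c=0 .
\end{equation}
Then there is a Borel function $f$ with $|f|\le1$ such that $fn$ has a finite source and
\[
\int\chi^2\,dn\le C_d\int f\chi\,dn ,
\]
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
\emph{Step 1: duality.} For $K>0$ define a seminorm on $L^1(n)$ by
\[
N_K(u)=\inf\big\{\|u-\cL\phi\|_{L^1(n)}+K\sup|\phi|:\ \phi\in C_c^\infty(Q)\big\}.
\]
The Hahn--Banach theorem gives a linear form dominated by $N_K$ and equal to $N_K(\chi)$ at $\chi$. It
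is represented by a function $f$ with $|f|\le1$ and $|\int f\cL\phi\,dn|\le K\sup|\phi|$. So it suffices
to prove that $\int\chi^2dn\le C\Lambda$, where $\Lambda=\sup_KN_K(\chi)\le\|\chi\|_{L^1(n)}$ and $C$
depends only on $d$.

Choose $\phi_j\in C_c^\infty(Q)$ with $\sup|\phi_j|\to0$ such that $e_j=\ov{|\chi-\cL\phi_j|}$ satisfies
$\limsup\int e_j\,d\rho\le\Lambda$. Since $\ov\chi=0$,
\begin{equation}\label{point}
|\ov{\cL\phi_j}|\le e_j,\qquad
\ov{\chi^2}\le e_j+|\ov{\chi b}\cdot\nabla\phi_j|+\tfrac12|\ov{\chi c}:D^2\phi_j| .
\end{equation}
If $s$ is the source of $n$, testing with $\phi_j^2$ gives
\[
\int\nabla\phi_j\cdot\bar c\,\nabla\phi_j\,d\rho=-\int\phi_j^2\,ds-2\int\phi_j\,\ov{\cL\phi_j}\,d\rho\longrightarrow0 .
\]
Along a subsequence $\bar c^{1/2}\nabla\phi_j\to0$ $\rho$-a.e., and so $\ov{\chi b}\cdot\nabla\phi_j\to0$
$\rho$-a.e.\ by \eqref{orth}. Let $G=\{\det\bar c>0\}$. By \eqref{orth}, \eqref{point} and Fatou's lemma,
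$\int_{Q\setminus G}\ov{\chi^2}\,d\rho\le\Lambda$.

\emph{Step 2: blow-up on $G$.} Along a further subsequence, $e_j\rho$ converges vaguely to a measure $\nu$
with $\nu(Q)\le\Lambda$. Let $\rho'$ and $\nu'$ be the densities of the absolutely continuous parts of
$\rho$ and $\nu$. By (F4), $\rho=\rho'dz$ on $G$. It is therefore enough to show that
\begin{equation}\label{dens}
\ov{\chi^2}(z_0)\le C\,\nu'(z_0)/\rho'(z_0)
\end{equation}
for Lebesgue-a.e.\ $z_0\in G$ with $\rho'(z_0)>0$. Lebesgue's differentiation theorem holds for parabolic
balls. So we may assume that $z_0$ is a Lebesgue point of each of the measures $\rho$, $\bar c\rho$,
$\ov{\chi^2}\rho$, $\nu$, $|s|$, their singular parts having density zero at $z_0$.

Let $c_0=\bar c(z_0)$ and $S_\delta(t,x)=z_0+(\delta^2t,\delta c_0^{1/2}x)$. Pull $\rho$ and $\delta^2s$
back to $D'$ by $S_\delta$ and divide them by $\rho'(z_0)\delta^{d+2}\det c_0^{1/2}$. The resulting
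measures $\tilde\rho,\tilde s$ satisfy the equation of Lemma \ref{abp}, for the operator $\tilde L$ with
coefficients
\[
\tilde b=\delta c_0^{-1/2}\,\bar b\circ S_\delta,\qquad\tilde c=c_0^{-1/2}(\bar c\circ S_\delta)c_0^{-1/2}.
\]
As $\delta\to0$, the first three numbers of that lemma tend to zero. Fix any
$M>\nu'(z_0)|D'|/(\eps_0\rho'(z_0))$. Take $\delta$ small and then $j$ large. Since
$\limsup_j(e_j\rho)(S_\delta\ov{D'})\le\nu(S_\delta\ov{D'})$, we have
$\int_{D'}e_j\circ S_\delta\,d\tilde\rho\le M\eps_0$. The function
$\tilde\phi=\phi_j\circ S_\delta/(M\delta^2)$ satisfies $\sup|\tilde\phi|\le\eps_0$ and
$|\tilde L\tilde\phi|\le e_j\circ S_\delta/M$. By Lemma \ref{abp}, $|D^2\tilde\phi|\le d+1$ on a set of
$\tilde\rho$-measure at least $\frac34|D|-\eps_0>4\eps_0$.

For such $\delta$ and $j$, each of the four conditions
\[
|\tilde c-I|\le1,\quad\ov{\chi^2}\circ S_\delta\ge\ov{\chi^2}(z_0)-M,\quad
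e_j\circ S_\delta\le M,\quad|\ov{\chi b}\cdot\nabla\phi_j|\circ S_\delta\le M
\]
fails on a set of $\tilde\rho$-measure at most $\eps_0$. Hence all five conditions hold on a set of positive
$\tilde\rho$-measure. Because $c\ge0$ and $|\chi|\le1$, on this set
\[
|\ov{\chi c}:D^2\phi_j|\circ S_\delta\le M\,|D^2\tilde\phi|\,\tr\tilde c\le2d(d+1)M .
\]
Now \eqref{point} gives $\ov{\chi^2}(z_0)\le(3+d(d+1))M$, which proves \eqref{dens}.
\end{proof}

Let $\Sigma=\{-1,1\}^{\mathbb N}$. For a finite word $v$ of signs, $|v|$ is its length, $v\pm$ are its two
extensions by one sign, and $[v]\subset\Sigma$ is the set of sequences starting with $v$.

\begin{lemma}\label{tree}
There is a measure $\hat m=\hat\rho(dz,d\mathbf v)\,\hat\pi_{z,\mathbf v}(da)$ on $Q\times\Sigma\times\A$,
with projection $m$ on $Q\times\A$, such that:

i) for every finite word $v$, the measure $m_v(dz,da)=\hat m(dz,[v],da)$ has a finite source;

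ii) $\hat\pi_{z,\mathbf v}$ is carried by at most $p(z):=p(d,r(z))$ points, $\hat\rho$-a.e.
\end{lemma}

\begin{proof}
Let $\Pi_z$ be the orthogonal projection onto $R(z)^\perp$. Put $u(z,a)=(\Pi_zb(z,a),c(z,a))$ if $r(z)<d$,
and $u(z,a)=0$ if $r(z)=d$. Since $c\ge0$, we have $\ran c(z,a)\subset R(z)$ $m$-a.e. So $u(z,\cdot)$ takes
its values a.e.\ in a vector space of dimension $p(z)-1$. Note also that $\ran\bar c=R$ for every finite
measure equivalent to $m$.

Take a sequence $(\mathcal B_k)_{k\ge0}$ of finite Borel partitions of $\A$ which contains partitions of
arbitrarily small mesh, and in which every term recurs infinitely often. For a probability measure $\pi$ on
$\A$, let $w_k(z,\pi)$ be the $(p(z)+1)$-th largest of the numbers $\pi(B)$, $B\in\mathcal B_k$, or zero if
there are fewer cells.

Start from $m_\emptyset=m$. Suppose that $|v|=k$ and that $m_v=\rho_v(dz)\pi_z^v(da)$ is equivalent to $m$
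and has a finite source. Write $w=w_k(z,\pi_z^v)$. Where $w=0$ put $\chi=0$. Elsewhere let
$A_0,\dots,A_{p(z)}$ be the heaviest cells, and let $u_i$ be the mean of $u(z,\cdot)$ on $A_i$ under
$\pi_z^v$. The $p(z)+1$ vectors $(1,u_i)$ are linearly dependent, so there are numbers $\alpha_i$ with
$\sum\alpha_i(1,u_i)=0$ and $\max|\alpha_i|=1$. Gaussian elimination selects them measurably in $z$. Put
\[
\chi(z,a)=w\sum_i\frac{\alpha_i}{\pi_z^v(A_i)}\,1_{A_i}(a).
\]
Then $|\chi|\le1$, $\ov{\chi^2}\ge w^2$, $\ov\chi=0$ and $\ov{\chi u}=0$, so \eqref{orth} holds. With $f$
from Lemma \ref{split}, define
\[
m_{v\pm}=\tfrac12(1\pm f/2)\,m_v .
\]
These measures are equivalent to $m$, have finite sources, and add up to $m_v$. Since $\pi_z^v(\chi)=0$,
\begin{equation}\label{gain}
\int w^2\,d\rho_v\le4C_d\int\chi\,dm_{v+}\le4C_d\int\sum_{B\in\mathcal B_k}|\pi_z^{v+}(B)-\pi_z^v(B)|\,d\rho_{v+}.
\end{equation}

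The consistent family $(m_v)$ defines $\hat m$, and i) holds. Let $\pi^k$ be $\pi_z^v$, where $v$ consists of
the first $k$ signs of $\mathbf v$. Under $\hat m/T$ this is the conditional law of $a$ given $z$ and these
signs. Hence, for each Borel set $B$, $\pi^k(B)$ is a bounded martingale converging to $\hat\pi(B)$. Sum
\eqref{gain} over $|v|=k$, and let $k\to\infty$ along the indices for which $\mathcal B_k$ is a given
partition $\mathcal B$. The right side tends to zero. Thus $\hat\rho$-a.e., $\hat\pi$ charges at most $p(z)$
cells of $\mathcal B$. As the mesh can be arbitrarily small, ii) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
We encode the signs by one additional real coordinate. Let $s_v$ be the source of $m_v$, so that
$s_\emptyset=0$ and $s_v=s_{v+}+s_{v-}$. Choose $\ell_i>0$ with
\[
\ell_{i+1}\le\ell_i/3,\qquad\sum_{i\ge1}\ell_i\sum_{|v|=i}\|s_v\|\le1 ,
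\]
and put $y_v=\sum_iv_i\ell_i$ for finite or infinite words. This map is continuous and injective on $\Sigma$,
so we may regard $\hat m$ as a measure on $Q\times\R\times\A$.

\emph{Step 1: approximate processes.} Let $\delta_k\downarrow0$ and $I_k=[\delta_k,T-\delta_k]$. Let $\eta_k$
be a mollifier in $z$ supported in the open ball of radius $\delta_k$. Let $\gamma_k$ be the centred Gaussian
density on $\R$ of variance $\delta_k$, with distribution function $G_k$. For $t\in I_k$ define a density
$q_k$, a probability kernel $\kappa^k$, and coefficients $b^k,c^k,\beta^k$, all functions of $(z,y)$, by
\begin{gather*}
q_k\,\kappa^k(da)=\sum_{|v|=k}\gamma_k(y-y_v)\int_Q\eta_k(z-z')\,m_v(dz',da),\\
q_k\,(b^k,c^k)=\sum_{|v|=k}\gamma_k(y-y_v)\int_{Q\times\A}\eta_k(z-z')\,(b,c)(z',a)\,m_v(dz',da),\\
q_k\,\beta^k=-\sum_{|v|=k}G_k(y-y_v)\,(s_v*\eta_k)(z).
\end{gather*}
Each $s_v$ is carried by the support of $\rho_v$, so all right sides vanish where $q_k=0$. At such points take
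the coefficients to be zero and $\kappa^k$ to be a fixed Dirac mass. The coefficients $b^k,c^k$ are bounded
uniformly in $k$. The $q_k(t,\cdot)$ form a weakly continuous curve of probability densities on $\R^{d+1}$, and
\[
\partial_tq_k+\dv_x(b^kq_k)+\partial_y(\beta^kq_k)-\tfrac12D_x^2:(c^kq_k)=0 .
\]
If $v'$ denotes $v$ without its last sign, the relations between the sources give
\[
\sum_{|v|=k}G_k(y-y_v)\,s_v=\sum_{i=1}^k\sum_{|v|=i}\big(G_k(y-y_v)-G_k(y-y_{v'})\big)s_v .
\]
The difference in brackets has norm $\ell_i$ in $L^1(dy)$. Hence $\int|\beta^k|q_k\,dz\,dy\le1$.

By (F3) there is a solution $(X^k,Y^k)$ of the corresponding martingale problem on $I_k$, with marginals $q_k$.
There is no diffusion in $y$, so $Y^k$ is absolutely continuous with derivative $\beta^k$, and its expected
total variation is at most $1$. Put $\mu_t^k=\kappa^k_{t,X_t^k,Y_t^k}$. Extend $X^k,Y^k$ to $[0,T]$ by their
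values at the ends of $I_k$, and $\mu^k$ by a fixed Dirac mass.

\emph{Step 2: passage to the limit.} The $X^k$ have uniformly bounded drifts and covariances, and
$X_0^k\to x_0$ in law, so they are tight in $C([0,T],\R^d)$. The $Y^k$ have bounded expected norms in
$BV(0,T)$, so they are tight in $L^1(0,T)$. Along a subsequence, $(X^k,Y^k,\mu^k)$ converges in law to some
$(X',Y',\mu')$ in $C([0,T],\R^d)\times L^1(0,T)\times\mathbb V$. For bounded Lipschitz $\psi$, the functional
$\int_0^T\!\int\psi(t,X_t,Y_t,a)\mu_t(da)\,dt$ is bounded and continuous on this space. Since
$q_k\kappa^k(da)\,dz\,dy\to\hat m$ weakly,
\begin{equation}\label{joint}
dt\,E\big[\delta_{X_t'}(dx)\,\delta_{Y_t'}(dy)\,\mu_t'(da)\big]=\hat m .
\end{equation}
In particular $(X',\mu')$ has occupation measure $m$. So $X_t'$ and $X_t$ have the same law for a.e.\ $t$, and
by continuity for all $t$.

Extend $b,c$ to all real times as bounded continuous functions. By dominated convergence,
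\begin{multline*}
E\int_{I_k}\Big|(b^k,c^k)(t,X_t^k,Y_t^k)-\int_\A(b,c)(t,X_t^k,a)\,\mu_t^k(da)\Big|\,dt\\
\le\iint|(b,c)(z+z',a)-(b,c)(z,a)|\,\eta_k(z')\,dz'\,m(dz,da)\longrightarrow0 .
\end{multline*}
The martingale identities for $f(X^k)$, tested against bounded continuous functions of the past of
$(X^k,\mu^k)$, therefore pass to the limit. Thus $(X',\mu')$ solves, in its own filtration, the controlled
martingale problem with coefficients $b(z,a)$ and $c(z,a)$. The mean-field terms inserted in these coefficients
are also those of $X'$, because the marginals agree. So $(X',\mu')$ is a relaxed control, and it has the same
cost as $(X,\mu)$.

Finally, by Lemma \ref{tree}, $\hat m$ is carried by a Borel set whose section at each $(z,y)$ has at most
$p(z)$ points. By \eqref{joint}, $\mu_t'$ is carried by the section at $(t,X_t',Y_t')$, $dt\otimes dP$-a.e.
\end{proof}

\begin{remark}
None of the numbers $p(d,r)$ in Theorem \ref{upper} can be lowered. For $1\le r\le d-1$, take the control
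$(X^\infty,\mu^\infty)$ of Theorem \ref{lower} and Remark \ref{rank}. Every control with the same occupation
measure is optimal, and so needs $p(d,r)$ atoms. For $r=0$ use the deterministic example. For $r=d$ the bound
is one atom.
\end{remark}

\begin{corollary}
Let $d\ge1$. The least integer $p$ such that every problem in dimension $d$, with a compact metric action set
and data satisfying $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$, has an optimal sliding control of order $p$ is
$d(d-1)/2+2$.
\end{corollary}

\begin{proof}
For $r<d$ we have $p(d,r)=d+1+r(r-1)/2$. So the largest of the numbers \eqref{pdr} is
$p(d,d-1)=d(d-1)/2+2$. This order suffices by (F1) and Theorem \ref{upper}. It is necessary by Theorem
\ref{lower} with $r=d-1$ when $d\ge2$, and by the deterministic example when $d=1$.
\end{proof}

\section{Conclusion}

\textit{Under $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$, the order $d^2+d+2$ of the optimal sliding controls of
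\cite{BMM} can be lowered to $d(d-1)/2+2$ and no further. The quadratic growth is a real effect of controlled
degenerate noise. It persists for smooth data, where $d+1+(d-2)(d-3)/2$ atoms may be needed when $d\ge3$. Two
questions are not settled here. The extremal example uses a function $\varphi$ that is only known to be
continuous, and we do not know the exact order for smooth data. The examples with noise also use the mean-field
term in the cost, and we do not know the exact order for problems without mean-field terms.}

\end{document}
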